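# On the optimality of minimal error methods for data with a known noise level

Claude

*Autonomous unpublished manuscript*

For a linear equation in Hilbert space with exact data, the minimal error method finds the point of each Krylov subspace nearest to the solution. We extend this optimality theorem to data containing an arbitrary error whose norm has a known bound. The operator may be any bounded one, no source condition is imposed, and arithmetic is exact.

The standard of comparison is $R_k$, the least error guaranteed by a $k$-step Krylov rule that knows the operator and knows the solution up to a damping of its spectral components. A truncated minimal error method attains $R_k$, up to an absolute constant, after $2k$ gradient evaluations. Among deterministic methods with $n\ge k$ evaluations of the functional and its gradient, and unrestricted other computation, the best guaranteed ratio of the error to $R_k$ has exact order $\sqrt{1+\max\{0,3k-2n\}}$. Thus a bounded ratio requires $3k/2-O(1)$ evaluations, and $\lceil 3k/2\rceil$ suffice.

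**Keywords:** ill-posed problems, quadratic optimization, minimal error method, noisy data, Krylov subspaces, oracle inequality, lower bounds.

## 1. Introduction

Many inverse problems lead to an equation $Aq=f$, where $A:H\to H_1$ is a bounded linear operator between real separable Hilbert spaces. A shift reduces an affine operator or a nonzero initial point to this case, so all iterations start at $0$. Gradient methods use
$$J(q)=\tfrac12\|Aq-f\|^2,\qquad \nabla J(q)=Bq-g,\qquad B=A^*A,\quad g=A^*f.$$
Let $K_n=K_n(f)=\mathrm{Lin}\{g,Bg,\dots,B^{n-1}g\}$. Denote by $\bar q_n$ the projection of the exact solution $q^*$ onto $K_n$, and put $d_n=\|\bar q_n-q^*\|$.

The main result of Pletnev [1, Theorem 1] says that, when $f=Aq^*$, the $n$-th iterate of the $\infty$-moment minimal error method is $\bar q_n$. The method rests on the identity $\langle q-q^*,\nabla J(q)\rangle=2J(q)$, which fails when $f$ is measured with error. We assume only that
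$$f=Aq^*+\eta,\qquad \|\eta\|\le\delta,$$
where $\delta\ge0$ is known.

Two quantities describe what can then be achieved. Let $E_a$ be the spectral projector of $B$ for $[0,a)$, and put
$$\omega=\inf\{\varepsilon>0:\ \|E_{\delta^2/\varepsilon^2}\,q^*\|\le\varepsilon\}.\tag{1}$$
This is the accuracy that the noise permits for the individual solution $q^*$. For example, $\omega\le\delta^{2\alpha/(2\alpha+1)}$ if $q^*=B^\alpha w$ with $\|w\|\le1$.

Next, let $\mathcal Q=\{\chi(B)q^*:\ \chi\text{ Borel},\ 0\le\chi\le1\}$ and
$$R_k=\inf_{\Phi}\ \sup_{q\in\mathcal Q}\ \sup_{\|h-Aq\|\le\delta}\|\Phi(h)-q\|.$$
The infimum is over all maps with $\Phi(h)\in K_k(h)$. They may be nonlinear and may be designed with knowledge of $A$, $q^*$ and $\delta$. Without the set $\mathcal Q$, such a map could simply return the projection of $q^*$. For $\delta=0$ we have $\omega=0$ and $R_k=d_k$.

An *$n$-step method* is a deterministic algorithm that knows $\delta$, evaluates $J$ and $\nabla J$ at no more than $n$ adaptively chosen points, and returns a point of $H$. It need not stay in Krylov subspaces. Below, $C$ and the constants implied by $\lesssim$ are absolute, and $x_+=\max\{x,0\}$. We prove the following.

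1. The truncated minimal error method satisfies, at every step,
$$\|q_n-q^*\|^2\le d_n^2+C\omega^2\min\{n,\,1+\ln(\|q^*\|/\omega)\}.$$
For $\delta=0$ this is the theorem of [1]. No $n$-step method has a remainder of smaller order in the worst case.
2. The same method satisfies $\|q_n-q^*\|\lesssim R_k$ for all $n\ge2k$.
3. For $n\ge k$, a second $n$-step method has error $\lesssim\sqrt{1+(3k-2n)_+}\,R_k$. No $n$-step method guarantees a factor of smaller order. This second method solves a nonconvex finite-dimensional auxiliary problem, whose arithmetic cost we do not estimate.

## 2. Work based on related ideas

For exact data, the points $\bar q_n$ are the iterates of Craig's method [2]. Goujaud, Taylor and Dieuleveut [3] obtain them by a heavy ball method with Polyak steps.

For noisy data, Nemirovskii [4] and Hanke [5] proved that suitably stopped conjugate gradient and minimal error iterations are order-optimal on source classes. Our proof of Theorem 1 uses their technique of estimating an orthogonal polynomial by its behaviour below its first zero. Hucker, Reiß and Stark [6, 7] prove oracle-type bounds for the prediction error of conjugate gradients and compare it with that of gradient flow. We compare distances to the solution, against all Krylov rules with a given number of steps. Section 5 shows that no stopping rule for either classical iteration can give result 2.

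The truncated method belongs to the known family of hybrid projection methods [8, 9], and Jia [10] studies a truncated version of Craig's method. What is new here is its optimality. Lemma 1 is a quasi-optimality estimate of the kind studied in [11]. The set $\mathcal Q$ is an analogue of the hyperrectangles of [12].

Lower bounds over classes of linear equations were proved by Nemirovsky [13] and, for randomized methods with exact data, in [14, 15]. We use the resisting oracle of [13] and the standard idea of matching moments. I have not found the comparison with $R_k$ or the threshold $3k/2$ in earlier work.

## 3. Construction of the methods

### *3.1. The information given by $n$ gradients*

Let $\nu$ be the spectral measure of $AA^*$ at $f$, and let $\mu_i=\int\lambda^i d\nu$. Evaluations at $0,g,\dots,B^{n-2}g$ give the vectors $g,\dots,B^{n-1}g$. They also give $\mu_0,\dots,\mu_{2n-1}$, since $\mu_0=2J(0)$ and $\mu_{i+l+1}=\langle B^ig,B^lg\rangle$. Call a compactly supported positive measure on $[0,\infty)$ *consistent* if it has these $2n$ moments.

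Let $\Pi_n$ be the set of real polynomials $p$ with $\deg p\le n$ and $p(0)=1$. Put
$$S_p=\tfrac{1-p}{\lambda}(B)A^*,\qquad x_p=S_pf,\qquad |\varphi|_\nu^2=\int_{(0,\infty)}\frac{\varphi^2}{\lambda}\,d\nu.$$
Then $K_n=\{x_p:p\in\Pi_n\}$, and
$$x_p-q^*=-p(B)q^*+S_p\eta,\qquad \|x_p-x_{\tilde p}\|=|p-\tilde p|_\nu,\qquad \|S_p\|=\sup_{0<\lambda\in\operatorname{spec}B}\frac{|1-p(\lambda)|}{\sqrt\lambda}.\tag{2}$$
These formulas also apply to the indicator $\psi$ of $[0,1)$. For $p,\tilde p\in\Pi_n$, the number $|p-\tilde p|_\nu$ is the same for all consistent measures.

Compress $AA^*$ to $\mathrm{Lin}\{f,AA^*f,\dots,(AA^*)^{n-1}f\}$. The compression has eigenvalues $0\le\theta_1<\dots<\theta_N$, where $N\le n$, and orthonormal eigenvectors $u_i$. Put $b_i=\langle f,u_i\rangle$ and $v_i=A^*u_i/\sqrt{\theta_i}$, with $v_1=0$ if $\theta_1=0$. The nonzero $v_i$ form an orthonormal basis of $K_n$, and
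$$\langle x_p,v_i\rangle=(1-p(\theta_i))\,b_i/\sqrt{\theta_i}\qquad(p\in\Pi_n,\ \theta_i>0).\tag{3}$$

The measure $\nu_n$ with masses $b_i^2$ at $\theta_i$ is the Gauss quadrature of $\nu$. It is consistent and is determined by the $2n$ moments [16]. For every consistent $\tilde\nu$ and every $p\in\Pi_n$,
$$\int\frac{p^2}{1+\lambda}\,d\nu_n\le\int\frac{p^2}{1+\lambda}\,d\tilde\nu.\tag{4}$$
To see this, let $w$ be a polynomial of degree less than $n$ that interpolates $p/(1+\lambda)$ at the $\theta_i$. The polynomial $2pw-(1+\lambda)w^2$ has degree at most $2n-1$. It does not exceed $p^2/(1+\lambda)$ on $[0,\infty)$ and equals it at the nodes.

For $a,\delta>0$, the substitution $A\to A/\sqrt a$, $f\to f/\delta$, $q\to q\sqrt a/\delta$ turns both $\delta$ and the spectral level $a$ into $1$. It multiplies all errors, $\omega$ and $R_k$ by the same number. We call it *normalization at level $a$*.

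### *3.2. The truncated minimal error method*

Let $i_0\in\{0,\dots,N\}$ be the largest index with $\sum_{i\le i_0}b_i^2\le4\delta^2$. Define
$$q_n=\sum_{i>i_0}\frac{b_i}{\sqrt{\theta_i}}\,v_i.\tag{5}$$
With $y_i=\langle q^*,v_i\rangle$ and $\eta_i=\langle\eta,u_i\rangle$, we have
$$b_i=\sqrt{\theta_i}\,y_i+\eta_i,\qquad \sum\eta_i^2\le\delta^2.\tag{6}$$
In particular, a zero node is always discarded.

By (3), $q_n=x_p$ for a polynomial determined by $\nu_n$ and $\delta$, so (5) is an $n$-step method. It can be computed by Golub–Kahan bidiagonalization and a singular value decomposition of order at most $n$. For $\delta=0$, (6) gives $q_n=\bar q_n$.

**Lemma 1.** For $a>0$, let $Y^2=\sum_{\theta_i<a}y_i^2$. Then
$$\|q_n-q^*\|^2\le d_n^2+2Y^2+10\delta^2/a.$$

**Proof.** By (6),
$$\|q_n-q^*\|^2=d_n^2+\sum_{i\le i_0}y_i^2+\sum_{i>i_0}\eta_i^2/\theta_i.$$
Since $\sum_{i\le i_0}\theta_iy_i^2\le9\delta^2$, the first sum is at most $Y^2+9\delta^2/a$. If the second sum is not empty, it is at most $\delta^2/\theta$, where $\theta=\theta_{i_0+1}$. For $\theta\ge a$ this is at most $\delta^2/a$. For $\theta<a$, the maximality of $i_0$ gives $2\delta<\sqrt\theta\,Y+\delta$, so $\delta^2/\theta\le Y^2$. QED.

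### *3.3. Flat polynomials*

For $\kappa\ge1$, call a polynomial $s$ *$\kappa$-flat* if
$$0\le1-s(\lambda)\le\min\{1,\kappa\lambda\}\quad\text{on }[0,1].$$
Then $(1-s)^2\le\kappa\lambda$ on $[0,1]$. The condition is imposed on the whole interval because Gauss nodes may lie in gaps of the spectrum.

**Lemma 2.** Suppose that $\delta=1$ and $\|E_1q^*\|\le1$. Then $\nu[0,1)\le4$. Moreover, every $\kappa$-flat $s\in\Pi_n$ gives the bound
$$\|q_n-q^*\|^2\lesssim\kappa(1+I),\qquad I=\int_{[1,\infty)}\frac{s^2}{\lambda}\,d\nu.$$

**Proof.** We have $\nu[0,1)\le(\|AE_1q^*\|+1)^2\le4$. By (2), $\|x_\psi-q^*\|\le2$ and $\|x_s-x_\psi\|^2\le4\kappa+I$. Therefore
$$d_n^2\le\|x_s-q^*\|^2\lesssim\kappa+I.$$
Take $a=1/(2\kappa)$, so that $s\ge1/2$ on $[0,a)$. By (3) and (4),
$$\sum_{\theta_i<a}\langle x_s,v_i\rangle^2\le\kappa\sum_{\theta_i<a}b_i^2\le8\kappa\int\frac{s^2}{1+\lambda}\,d\nu_n\le8\kappa(4+I).$$
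The triangle inequality gives $Y^2\lesssim\kappa(1+I)$, and Lemma 1 applies. QED.

Flat polynomials can be obtained by moving roots. If $p\in\Pi_k$ has complex roots $\zeta_i$ and $c\ge1$, put
$$p^{[c]}(\lambda)=\prod_i\Big(1-\frac{\lambda}{\max\{|\zeta_i|,c\}}\Big).$$
For a polynomial $P$ with positive roots, let $\tau(P)$ be the sum of their reciprocals. Comparing factors, we find for $P=p^{[c]}$ that
$$|P|\le|p|\ \text{ on }[c,\infty),\qquad (1-\tau(P)\lambda)_+\le P\le e^{-\tau(P)\lambda}\ \text{ on }[0,c].\tag{7}$$
Thus $P$ is $\kappa$-flat whenever $\tau(P)\le\kappa$. If $\tau(P)$ is large, the next lemma supplies a flat polynomial instead. The saving $\tau/3$ in its degree is what produces the exact dependence on $n$ in Theorem 4.

**Lemma 3.** Let $P,\tilde P\in\Pi_k$ have all their roots in $[1,\infty)$, and suppose that $\tau=\tau(P)\ge\max\{400,\tau(\tilde P)\}$. There is a $400$-flat polynomial $s$ with $\deg s\le2k-\tau/3$ and
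$$|s(\lambda)|\le\frac{|\tilde P(\lambda)|\max\{1,|P(\lambda)|\}}{6\sqrt\lambda}\qquad(\lambda\ge1).$$

**Proof.** Let $z_1\le z_2\le\dots$ be the roots of $P$, and let $m$ be the least index with $\sum_{i\le m}1/z_i\ge\tau/2$. Then $m\ge\tau/2$ and $\sum_{i>m}1/z_i\ge\tau/2-1$. Put $c=4z_m$ and
$$G(\lambda)=\prod_{i>m}\Big(1-\frac{\lambda}{\max\{z_i,c\}}\Big).$$
We claim that
$$|G(\lambda)|\le(e\lambda)^{-(\tau-2)/8}\max\{1,|P(\lambda)|\}\qquad(\lambda\ge1).\tag{8}$$
For $i>m$ we have $\max\{z_i,c\}\le4z_i$. Hence $0\le G\le e^{-\lambda(\tau-2)/8}$ on $[1,c]$, and (8) follows there from $e^\lambda\ge e\lambda$.

For $\lambda\ge c$ and $i\le m$, the number $u=\lambda/z_i$ is at least $4$. Since $(eu)^{z_i}\ge euz_i=e\lambda$,
$$u-1\ge(eu)^{1/4}\ge(e\lambda)^{1/(4z_i)}.$$
So the product of the first $m$ factors of $|P|$ is at least $(e\lambda)^{\tau/8}$. The product of the other factors is at least $|G|$. This proves (8).

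Now let $Q=\tilde PG$, so that $\tau(Q)\le2\tau$. On $[0,1)$ we have $1/Q=\sum c_i\lambda^i$ with $c_i\ge0$. As in the classical construction of maximally flat filters, put
$$d=\lfloor\tau/100\rfloor,\qquad T=\sum_{i\le d}c_i\lambda^i,\qquad s=QT.$$
Then $\deg s\le2k-\tau/2+\tau/100\le 2k-\tau/3$, and $0\le s\le1$ on $[0,1]$. For $\lambda\le1/2$,
$$1-s=Q\sum_{i>d}c_i\lambda^i\le\frac{\lambda\,Q\,(1/Q)'}{d+1}\le\frac{2\tau(Q)\lambda}{d+1}\le400\lambda.$$
Thus $s$ is $400$-flat. Finally, take $\rho=e^{-4}$. For $\lambda\ge1$,
$$0\le T(\lambda)\le\frac{(\lambda/\rho)^d}{Q(\rho)}\le\lambda^{\tau/100}e^{0.04\tau+4\rho\tau}\le(e\lambda)^{0.114\tau}.$$
Combine this with (8), using $(\tau-2)/8-0.114\tau\ge2$ and $(e\lambda)^2\ge6\sqrt\lambda$. QED.

### *3.4. The selection method*

Method (5) uses only one consistent measure, the Gauss quadrature. The second method searches through all of them. Fix $k\le n$ and $\delta>0$. For $a>0$, call a consistent measure $\tilde\nu$ together with a polynomial $\tilde p\in\Pi_k$ an *$a$-admissible pair* if
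$$4a(1-\tilde p)^2\le\lambda\ \text{ on }\operatorname{supp}\tilde\nu,\qquad \int\frac{a\,\tilde p^2}{a+\lambda}\,d\tilde\nu\le4\delta^2.\tag{9}$$
Such a pair stays admissible when $a$ decreases.

**Lemma 4.** If $p\in\Pi_k$, $\varepsilon>0$ and $\|p(B)q^*\|+\delta\|S_p\|\le\varepsilon$, then $(\nu,p)$ is $a$-admissible for $a=\delta^2/(4\varepsilon^2)$.

**Proof.** By (2), the first condition holds on $\operatorname{spec}B\cup\{0\}$, which contains the spectrum of $AA^*$. On this set it implies $ap^2/(a+\lambda)\le5/4$. Apply the operator $\sqrt a\,(a+AA^*)^{-1/2}p(AA^*)$ to $f=Aq^*+\eta$. The result has norm at most $\sqrt a\,\varepsilon+\sqrt{5/4}\,\delta<2\delta$. QED.

If $\|f\|\le2\delta$, select the pair $(\nu_n,1)$, which is admissible for every $a$. Otherwise let $a^*$ be the supremum of the $a$ for which an admissible pair exists, and select an $(a^*/2)$-admissible pair $(\tilde\nu,\tilde p)$ by any fixed rule. The method returns
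$$\hat q=x_{\tilde p}.\tag{10}$$
For $\delta=0$ it returns $q_n$.

Lemma 4 shows that $a^*>0$. Also, (9) gives $a\tilde p^2/(a+\lambda)\ge1-2\sqrt{\lambda/a}$ on the support, so $4\delta^2\ge\mu_0-2\sqrt{\mu_0\mu_1/a}$. Hence $a^*<\infty$ when $\|f\|>2\delta$.

The selection uses only the moments and $\delta$, so (10) is an $n$-step method. By Carathéodory's theorem, it is enough to search among measures with at most $2n+1$ atoms.

## 4. Theorems on the optimality of the constructed methods

**Theorem 1. On the deviation from the nearest point of the Krylov subspace.**

For every problem with $\|f-Aq^*\|\le\delta$ and every $n\ge1$, method (5) satisfies
$$\|q_n-q^*\|^2\le d_n^2+C\omega^2\min\{n,\,1+\ln(\|q^*\|/\omega)\}.$$
The last term is understood as zero when $\omega=0$.

**Proof.** If $\omega=0$, then $\delta=0$ or $q^*=0$, and in both cases $q_n=\bar q_n$. Otherwise the infimum in (1) is attained, because $E_a$ is strongly left-continuous in $a$. Also $\omega\le\|q^*\|$. Normalize at level $\delta^2/\omega^2$. Then $\delta=\omega=1$ and $\|E_1q^*\|\le1\le\|q^*\|$. Put $\kappa=\min\{n,1+\ln\|q^*\|\}$.

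If $\theta_1\ge1/2$, apply Lemma 1 with $a=1/2$. Suppose now that $\theta_1<1/2$, and let $\ell=\prod_{i\ge2}(1-\lambda/\theta_i)$. Consistency of $\nu_n$ gives $\int(\lambda-\theta_1)\ell^2d\nu=0$. Since $0\le\ell\le1$ on $[0,\theta_1]$,
$$\int_{[1,\infty)}\ell^2d\nu\le2\int_{[0,\theta_1]}(\theta_1-\lambda)\ell^2d\nu\le\nu[0,1)\le4.$$

Take the least $c\ge1$ for which $s=\ell^{[c]}$ has $\tau(s)\le\kappa$. By (7), $s$ is $\kappa$-flat and $\int_{[c,\infty)}s^2\lambda^{-1}d\nu\le4$.

If $c>1$, continuity gives $\tau(s)=\kappa<\tau(\ell^{[1]})<n$. In that case $\kappa=1+\ln\|q^*\|$, and
$$\int_{[1,c)}\frac{s^2}{\lambda}\,d\nu\le e^{-2\kappa}\|x_\psi\|^2\le e^{-2\kappa}(\|q^*\|+1)^2\le4.$$
So Lemma 2 applies with $I\le8$. QED.

To compare the methods with $R_k$, we first show that nonlinear rules are better than fixed polynomials by at most a constant factor. Put
$$D_k=\sup_{\|h-Aq^*\|\le\delta}\operatorname{dist}(q^*,K_k(h)),\qquad \Psi_k=\inf_{p\in\Pi_k}\big(\|p(B)q^*\|+\delta\|S_p\|\big).$$

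**Theorem 2. On the best accuracy of Krylov rules.**

For all $A$, $q^*$, $\delta\ge0$ and $k\ge1$,
$$\max\{D_k,\omega/2\}\le R_k\le\Psi_k\le3D_k+12\omega.$$
In particular, $\Psi_k\le27R_k$.

**Proof.** The bound $D_k\le R_k$ follows from the definitions. The choice $\Phi=S_p$ gives $R_k\le\Psi_k$. If $\delta=0$ or $q^*=0$, then $\Psi_k=D_k$ and $\omega=0$. Otherwise normalize so that $\delta=\omega=1$ and $\|E_1q^*\|\le1$.

If $\|Aq^*\|\le1$, put $z=q^*$. If not, choose $a>0$ and $t\in[0,1]$ so that $z=E_aq^*+t\,\mathbf 1_{\{a\}}(B)q^*$ has $\|Az\|=1$. Then $\|z\|^2\ge1/a$ and $\|E_aq^*\|\le\|z\|$. In both cases (1) gives $\|z\|\ge\omega$. The data $h=Aq^*$ are compatible with both $q^*$ and $q^*-z\in\mathcal Q$. Hence $R_k\ge\omega/2$.

For the last inequality, realize $H$ as a space $L^2$ on which $B$ is multiplication by a function $\lambda$. Let $A=VB^{1/2}$ be the polar decomposition. The operators $S_p$, $p\in\Pi_k$, form a finite-dimensional linear space. By compactness of its unit sphere, there are finitely many unit vectors $h_i$ with $\|S_p\|\le2\max_i\|S_ph_i\|$ for all $p\in\Pi_k$.

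Let $w_i=(V^*h_i)^2$. For $w$ in the convex hull of the $w_i$, put $t=\sqrt{w/\lambda}$, with $t=0$ where $\lambda=0$, and define
$$\Gamma(p,w)=\|pq^*\|^2+\|(1-p)t\|^2.$$
Then $\Gamma(p,w_i)=\|p(B)q^*\|^2+\|S_ph_i\|^2$.

Fix $w$. Let $\sigma$ be the sign of the function $q^*$, equal to $1$ at its zeros. The noise $\eta=V(\sigma\sqrt w)$ has norm at most $1$. For the corresponding data,
$$x_p=\sigma(1-p)(|q^*|+t),$$
and some $p\in\Pi_k$ has $\|x_p-q^*\|\le D_k$. Where $\lambda<1$,
$$|pq^*|+|1-p|t\le|q^*|+|x_p|\le|x_p-q^*|+2|q^*|.$$
Where $\lambda\ge1$,
$$|pq^*|+|1-p|t\le t+|p|(|q^*|+t)\le|x_p-q^*|+2\sqrt w.$$
Therefore $\inf_p\Gamma(p,w)\le(D_k+4)^2$ for every $w$.

The continuous function $\Gamma$ is convex in $p$ and affine in $w$, and $w$ ranges over a compact convex set. By the minimax theorem [17], $\inf_p\max_i\Gamma(p,w_i)\le(D_k+4)^2$. Thus $\Psi_k\le3(D_k+4)$. QED.

**Theorem 3. On the optimality of the truncated method.**

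For every problem with $\|f-Aq^*\|\le\delta$ and all $n\ge k\ge1$, method (5) satisfies
$$\|q_n-q^*\|\lesssim\sqrt{1+(2k-n)_+}\;R_k.$$

**Proof.** For $\delta=0$ the error is $d_n\le R_k$. Let $\delta>0$ and $\varepsilon>\Psi_k$. Choose $p$ as in Lemma 4 and normalize at level $\delta^2/(4\varepsilon^2)$, which makes $\varepsilon=1/2$. Then $|1-p|\le\sqrt\lambda/2$ on $\operatorname{spec}B$, so $\|E_1q^*\|\le2\|p(B)q^*\|\le1$. By (9), $\int_{[1,\infty)}p^2\lambda^{-1}d\nu\le8$.

Put $P=p^{[1]}$ and $\kappa=\max\{400,3(2k-n)\}$. If $\tau(P)\le\kappa$, take $s=P$. Otherwise take $s$ from Lemma 3 with $\tilde P=P$. In both cases $s\in\Pi_n$ is $\kappa$-flat. On $\operatorname{supp}\nu\cap[1,\infty)$ we have $|P|\le|p|\le\frac32\sqrt\lambda$, and hence $|s|\le|p|$.

Lemma 2 now gives $\|q_n-q^*\|\lesssim\sqrt\kappa\,\varepsilon$. Return to the original scale, let $\varepsilon\downarrow\Psi_k$ and use Theorem 2. QED.

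Method (5) does not depend on $k$, and the bound $CR_k$ holds at all steps from $2k$ on. Continuing the iteration therefore never destroys this guarantee. The selection method reaches the same order of accuracy sooner.

**Theorem 4. On the optimality of the selection method.**

For every problem with $\|f-Aq^*\|\le\delta$ and all $n\ge k\ge1$, method (10) satisfies
$$\|\hat q-q^*\|\lesssim\sqrt{1+(3k-2n)_+}\;R_k.$$

**Proof.** Again we may take $\delta>0$, $\varepsilon>\Psi_k$ and $p$ as in Lemma 4. Then $\|x_p-q^*\|\le\varepsilon$. Both $(\nu,p)$ and the selected pair $(\tilde\nu,\tilde p)$ are admissible for $a=\delta^2/(8\varepsilon^2)$. Normalize at this level, and put $\kappa=\max\{400,3(3k-2n)\}$. By (2) and Theorem 2, it is enough to prove that
$$Z:=|p-\tilde p|_\nu=|p-\tilde p|_{\tilde\nu}\lesssim\sqrt\kappa.$$

Let $P=p^{[1]}$ and $\tilde P=\tilde p^{[1]}$. Conditions (9) and (7) give
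$$\nu[0,1)\le32,\qquad \int_{[1,\infty)}\frac{p^2}{\lambda}\,d\nu\le8,\qquad |p-\psi|_\nu\le4,\qquad \int\frac{P^2}{1+\lambda}\,d\nu\le36,\tag{11}$$
and the same bounds hold for the other pair. The rest of the argument is symmetric in the two pairs, so assume that $\tau(P)\ge\tau(\tilde P)$.

*Case 1: $\tau(P)\le\kappa$.* Both $P$ and $\tilde P$ are $\kappa$-flat. By (11), $|P-\psi|_\nu^2\le32\kappa+8$, so $|p-P|_\nu\lesssim\sqrt\kappa$. In the same way, $|\tilde p-\tilde P|_{\tilde\nu}\lesssim\sqrt\kappa$. Moreover, for all $\lambda>0$,
$$\frac{(P-\tilde P)^2}{\lambda}\le6\kappa\,\frac{P^2+\tilde P^2}{1+\lambda}.$$
For $\lambda\ge1/(2\kappa)$ this follows from $(1+\lambda)/\lambda\le3\kappa$. For smaller $\lambda$, the left side is at most $\kappa/2$, while $P,\tilde P\ge1/2$.

Integrate this inequality against $\nu_n$. Apply (4) with $\nu$ to the term containing $P$, and with $\tilde\nu$ to the term containing $\tilde P$. This gives $|P-\tilde P|_{\nu_n}^2\lesssim\kappa$. The three distances we have bounded do not depend on the choice of consistent measure, so the triangle inequality gives $Z\lesssim\sqrt\kappa$.

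*Case 2: $\tau(P)>\kappa$.* Take $s$ from Lemma 3. Its degree is at most $2k-(3k-2n)=2n-k$. The polynomial $r=(p-\tilde p)/\lambda$ has degree at most $k-1$. Hence $r(\tilde p-s)$ has the same integral against $\nu$ and $\tilde\nu$. By the Cauchy–Schwarz inequality,
$$Z^2=\int r(p-s)\,d\nu-\int r(\tilde p-s)\,d\tilde\nu\le Z\big(|p-s|_\nu+|\tilde p-s|_{\tilde\nu}\big).\tag{12}$$

At any point $\lambda\ge1$ of either support, at least one of $|p|$ and $|\tilde p|$ is at most $\frac32\sqrt\lambda$. Lemma 3 therefore gives $|s|\le\frac14\max\{|p|,|\tilde p|\}$ there. Using $\max\{|p|,|\tilde p|\}\le|p|+|p-\tilde p|$, the flatness of $s$ and (11), we obtain
$$|s-\psi|_\nu\le\sqrt{400\cdot32}+\tfrac14(\sqrt8+Z).$$
The same bound holds for $\tilde\nu$. Now (11) and (12) give $Z^2\le Z(C+Z/2)$, so $Z\lesssim1$. QED.

It remains to ask whether another algorithm could improve on Theorems 1 and 4. One family of problems answers both questions.

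**Theorem 5. On the lower bound for all deterministic methods.**

Let $j\ge1$, $m\ge0$ and $n$ be integers with $j+m\le n\le j+3m/2$, and let $\gamma>0$. For every $n$-step method in $H=\ell^2$, there is a problem with
$$\delta=1,\qquad \omega\le1,\qquad R_{j+m}\le1,\qquad \|q^*\|\le e^{4j},\qquad d_n\le\gamma$$
on which the error of the method is at least $\sqrt j/6$. The operator has finite rank, and $q^*\perp\ker A$.

**Proof.** We construct two problems with the same $2n$ moments and distant solutions. All asymptotic estimates refer to a parameter $\Lambda\to\infty$, with $j$ and $m$ fixed.

*The measures.* Put $\Delta=\Lambda^{1-j}$. Let $\lambda_0<\lambda_1<\dots$ be the following $2j+1+3m$ points:
$$0,\qquad \frac1j,\qquad \xi_i=1+\frac{i}{2j}\ \ (1\le i\le2j-1),\qquad l\Lambda-\Delta,\ l\Lambda,\ l\Lambda+\Delta\ \ (1\le l\le m).$$
Give them weights $w_i=c/\prod_{l\ne i}|\lambda_i-\lambda_l|$, where $c$ is chosen so that $w_1=1$. Let $\nu$ consist of the weights with odd indices, and $\tilde\nu$ of those with even indices.

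Up to a constant factor, $\sum(-1)^iw_i\varphi(\lambda_i)$ is a divided difference of $\varphi$. It vanishes for polynomials of degree at most $2j-1+3m$. Thus $\nu$ and $\tilde\nu$ have the same moments through order $2n-1$.

We have $w_0=\prod_{i\ge2}(1-\lambda_1/\lambda_i)\le1$. The weights in the triples are $O(1)$, because $c$ has order $\Lambda^{3m}$ and their denominators have order $\Delta^2\Lambda^{2j-2+3m}=\Lambda^{3m}$. The weight at $\xi_i$ tends to
$$\frac1{j\xi_i}\prod_{l\ne i}\frac{\xi_l-1/j}{|\xi_l-\xi_i|}\le\frac{(4j)^{2j-2}}{(i-1)!\,(2j-1-i)!}.$$
The sum of these bounds is $(8j)^{2j-2}/(2j-2)!<e^{8j}$.

*The problems.* For each measure, take its $L^2$ space as the data space. As the solution space, take the subspace of functions supported on the positive nodes. Let $A$ be multiplication by $\sqrt\lambda$, and put
$$f=1,\qquad q^*=\lambda^{-1/2}\mathbf 1_{\lambda>1},\qquad \eta=\mathbf 1_{\lambda\le1}.$$
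Then $\|\eta\|\le1$ and $E_1q^*=0$, so $\omega\le1$ for $\delta=1$. The weight estimates give $\|q^*\|\le e^{4j}$ for large $\Lambda$.

Let $W=\prod_{l=1}^m(1-\lambda/(l\Lambda))$. The measure $\nu$ charges $1/j$ and the $j-1$ points $\xi_i$ with even $i$. Choose $p=Wp_0$ with $p_0\in\Pi_j$ so that $p(1/j)=1$ and $p$ vanishes at these $\xi_i$. The coefficients of $p_0$ remain bounded. For $\tilde\nu$, take
$$\tilde p=W\prod_{i\text{ odd}}(1-\lambda/\xi_i).$$
Both polynomials belong to $\Pi_{j+m}$. Both are $O(1)$ on the triples, since $W=O(\Lambda^{-j})$ there. In the first problem, for large $\Lambda$,
$$\|p(B)q^*\|=O(\Lambda^{-1/2}),\qquad \|S_p\|\le\xi_1^{-1/2}<1,\qquad S_p\eta=0.$$
The same holds for $\tilde p$ in the second problem. So both problems eventually have $R_{j+m}\le\Psi_{j+m}\le1$ and $d_n\le\gamma$. Their solutions are within $o(1)$ of $x_p$ and $x_{\tilde p}$, respectively.

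The vectors $g,\dots,B^{n-1}g$ have the same Gram matrix in both problems. Use them to identify the two spaces $K_n$. Since $0\le\tilde p(1/j)\le(1-\frac1{2j})^j\le e^{-1/2}$, the node $1/j$ alone gives
$$\|x_p-x_{\tilde p}\|=|p-\tilde p|_\nu\ge(1-e^{-1/2})\sqrt j>0.39\sqrt j.\tag{13}$$

*The oracle.* We build an isometry $V:K_n\to\ell^2$ while the method runs. When it submits its $i$-th point $z_i$, the map $V$ is already defined on $K_{i-1}$, where $K_0=\{0\}$. Extend it to $K_i$ so that the new direction, if there is one, is orthogonal to $z_1,\dots,z_i$. Then $y=V^*z_i$ lies in $K_{i-1}$. Answer with $J(y)$ and $V\nabla J(y)$. These answers are the same for both problems.

At the end, extend $V$ to each of the two solution spaces, keeping all new directions orthogonal to all queries. The two problems with operators $AV^*$ and solutions $Vq^*$ agree with every answer given. The embedding preserves $\omega$, $\Psi_{j+m}$, $\|q^*\|$ and $d_n$. The method returns the same point for both problems, so by (13) one of its errors is at least $0.195\sqrt j-o(1)$. This exceeds $\sqrt j/6$ for large $\Lambda$. QED.

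For $n\ge k\ge1$, let $\rho(k,n)$ be the infimum of the numbers $\rho$ such that some $n$-step method in $\ell^2$ has error at most $\rho R_k$ on every problem.

If $2n<3k$, Theorem 5 with $j=3k-2n$ and $m=2(n-k)$ gives $\rho(k,n)\ge\sqrt{3k-2n}/6$. We also always have $\rho(k,n)\ge1$. Indeed, take the identity operator, $f=0$ and $\delta=1$. Two opposite unit solutions are then indistinguishable, and both have $R_k\le1$. Together with Theorem 4, this yields
$$\frac17\sqrt{1+(3k-2n)_+}\ \le\ \rho(k,n)\ \le\ C\sqrt{1+(3k-2n)_+}.\tag{14}$$

Next, fix $M\ge e^4$ and consider the problems with $\delta=1$, $\omega\le1$ and $\|q^*\|\le M$. The function $\omega^2(1+\ln(M/\omega))$ increases on $(0,1]$, so Theorem 1 bounds the excess of the squared error over $d_n^2$ by $C\min\{n,\ln M\}$. Apply Theorem 5 with $j=\min\{n,\lfloor\frac14\ln M\rfloor\}$ and $m=n-j$. It shows that every $n$-step method has an excess of this order on some such problem.

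## 5. Comparison of the methods on a model problem

The following example can be computed by hand. It shows that stopping the classical iterations cannot replace truncation.

Let $A$ be a positive diagonal matrix of order $j+1$. Let $B$ have the eigenvalue $1/j$, followed by $j$ distinct eigenvalues $\xi_1,\dots,\xi_j\in(1,2)$. Take
$$q^*=(0,t,\dots,t),\qquad \eta=(1,0,\dots,0),\qquad \delta=1.$$
By (2),
$$\|x_p-q^*\|^2=j\,(1-p(1/j))^2+t^2\sum_ip(\xi_i)^2.$$
As $t\to\infty$, the minimizer over $\Pi_j$ tends to $\prod(1-\lambda/\xi_i)$, whose value at $1/j$ is at most $e^{-1/2}$. For large $t$, every point of $K_j$ therefore has error greater than $\sqrt j/3$.

At step $j+1$, both the ordinary minimal error method and conjugate gradients for $J$ terminate at $A^{-1}f$, whose error is $\sqrt j$. So all their iterates have error greater than $\sqrt j/3$, whatever the stopping rule.

On the other hand, the polynomial $p\in\Pi_{j+1}$ with $p(1/j)=1$ and $p(\xi_i)=0$ gives $R_{j+1}\le1$. For large $t$, method (5) discards exactly the first component at step $j+1$ and returns $q^*$.

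## 6. Conclusion

The optimality theorem for the minimal error method has been extended to data with a known noise bound, for every bounded operator and every solution. The truncated method has squared error at most $d_n^2$ plus a remainder of unimprovable worst-case order (Theorems 1 and 5). After $2k$ steps it attains $R_k$ up to an absolute constant (Theorem 3). For deterministic methods, the number of evaluations needed for a bounded ratio is $3k/2+O(1)$, and (14) gives the exact order of the ratio for every $n\ge k$.

All results assume exact arithmetic. We have not proved the lower bounds for randomized methods, and we do not know whether $3k/2$ evaluations suffice with a convex auxiliary problem.
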